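# Ascending Auctions for Graphical Valuations: Price Degree and the Degeneracy of the Value Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Candogan, Ozdaglar and Parrilo showed that, for graphical valuations, a descending auction can reach a pricing equilibrium using bidder-specific prices of degree two, that is, prices on items and pairs of items. We ask what degree is needed if bundle prices must start at zero and ascend. The answer is governed by the degeneracy $k$ of the value graph. Suppose that there are $N$ items and that valuations are integral, with a known bound $V\ge N^2+N$. We give an ascending auction of degree at most $k+1$ that implements the VCG outcome at an ex-post equilibrium. Degree $k+1$ is necessary if each bidder's prices depend only on her own reports. With more than $k\ge2$ bidders, degree $k$ is necessary for every ascending auction. With at least four bidders, graphical prices support an ascending auction if and only if the value graph is a forest. Finally, we allow prices to fall by at most $\varepsilon$, where $0<\varepsilon\le\min\{1,V/N^4\}$. For dense graphs and at least three bidders, the optimal degree is then $\Theta(\min\{N,\sqrt{N\log(V/\varepsilon)}\})$.

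## 1 Introduction

An iterative auction searches for market clearing prices by quoting tentative prices and observing demand. Its designer must decide which combinations of items carry a price term, and in which direction prices move. The standard efficient auctions for general valuations are ascending, and may price every bundle separately.

Candogan, Ozdaglar and Parrilo (2014) showed that far fewer terms suffice for *graphical valuations*, where the value of a bundle is the total weight of the nodes and edges that it spans in a value graph. Their auction quotes each bidder a price for every node and edge. They extend the approach to additively decomposable valuations, and suggest that prices need be no more complex than valuations. Their auction for graphical valuations, however, is descending.

In this paper we ask how the necessary complexity of prices depends on the value graph when prices must ascend. We measure complexity by *degree*, the largest number of items in a single price term. Equilibrium prices of degree two always exist, so any need for a higher degree comes from the path to equilibrium.

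To see the difficulty, take a complete value graph and a bidder who demands only the grand bundle at zero prices. Her value might come entirely from the edges at one item, and the auctioneer cannot tell which. Every proper bundle may therefore be worthless to her. Yet raising the price of the grand bundle alone takes a term that involves all items.

We show that the extent of this difficulty is measured by the *degeneracy* $k$ of the value graph. Our first result is an ascending auction with prices of degree at most $k+1$ and at most $2^kN$ parameters per bidder. For planar graphs, for example, degree six and $32N$ parameters suffice.

We then prove lower bounds, for integral valuations whose known bound $V$ is at least $N^2+N$. Degree $k+1$ is exactly optimal among auctions that update each bidder's prices from her own reports. Pooling the reports saves at most one degree when there are more than $k\ge2$ bidders. With four or more bidders, a single cycle already rules out degree two. On the complete graph, with three or more bidders, any fixed linear pricing rule needs at least $(2^N-1)/(N+1)$ parameters.

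Our last result measures what small price decreases can save. On dense graphs with at least three bidders, a tolerance of $\varepsilon\le\min\{1,V/N^4\}$ changes the optimal degree from $\Theta(N)$ to $\Theta(\min\{N,\sqrt{N\log(V/\varepsilon)}\})$.

**Outline:** Section 2 defines the auctions that we study. Section 3 presents the ascending auction and the lower bounds. Section 4 treats small price decreases and additively decomposable valuations. Section 5 lists open questions. All proofs are in the appendix.

**Related literature:** The closest work is Candogan et al. (2014), whose valuation model and termination concept we adopt. Candogan et al. (2015) give an item-price auction for sign-consistent tree valuations. Candogan et al. (2018) and Brandenburg et al. (2021) study the existence of equilibria under simpler pricing rules. Ascending auctions with bidder-specific bundle prices were developed by Parkes and Ungar (2000), Ausubel and Milgrom (2002), de Vries et al. (2007), and Mishra and Parkes (2007). Polynomial prices appear in the auctions of Abernethy et al. (2016), whose price paths need not be monotone, and of Lahaie and Lubin (2025), who add price terms adaptively.

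Gul and Stacchetti (2000) showed that ascending item prices cannot always determine VCG payments for gross substitutes. Blumrosen and Nisan (2010) showed that, for general valuations, ascending auctions cannot guarantee efficiency with item prices or with anonymous prices. From these papers we borrow the idea that an irreversible price increase must be chosen before the auctioneer can tell certain valuations apart. Our bounds concern prices that are both nonlinear and bidder-specific, and that are rich enough to contain the valuations themselves. To our knowledge, the degree required for an ascending path has not previously been related to the value graph.

Section 4 uses the symmetrization method of Minsky and Papert (1969) and Nisan and Szegedy (1994), and an approximation theorem of Buhrman et al. (1999).

## 2 Model and Preliminaries

An auctioneer sells a set $\mathcal N$ of $N\ge2$ items to $M\ge2$ bidders. The value graph $G=(\mathcal N,E)$ and a positive integer $V$ are public.

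**Assumption 2.1.** Each bidder $m$ has a valuation
$$v^m(S)=\sum_{i\in S}w^m_i+\sum_{ij\in E:\ i,j\in S}w^m_{ij}$$
with integer weights. It is monotone and satisfies $v^m(\mathcal N)\le V$. Edge weights may have either sign.

A *price function* is a map $p:2^{\mathcal N}\to\mathbb R$ with $p(\emptyset)=0$. It has a unique expansion $p(S)=\sum_{\emptyset\ne A\subseteq S}p_A$, and its *degree* is the largest $|A|$ with $p_A\neq0$. It is *graphical* if only nodes and edges of $G$ have nonzero coefficients. Bidder $m$ faces her own price function $p^m$, and *demands* the bundles that maximize her surplus $v^m(S)-p^m(S)$. An *allocation* assigns disjoint bundles to the bidders, and is *efficient* if it maximizes total value.

**Definition 2.1 (Pricing equilibrium).** Prices $\{p^m\}$ and an allocation $\{S^m\}$ form a pricing equilibrium if each bidder $m$ demands $S^m$, and $\{S^m\}$ maximizes the revenue $\sum_m p^m(S^m)$ over all allocations.

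An *auction* is a deterministic procedure that posts price functions $\{p^m_t\}$ in rounds $t=0,1,\dots$ and collects demand reports. For every valuation profile, under truthful reporting, it must stop after finitely many rounds with its last prices supporting a pricing equilibrium. Its degree is the largest degree of a price function that it posts on such a run.

**Definition 2.2 (Ascending and separable auctions).** An auction is *$\varepsilon$-ascending* if, on every truthful run, $p^m_0=0$ and
$$p^m_s(S)\le p^m_t(S)+\varepsilon\qquad\text{for all } m,\ S\text{ and } s\le t .$$
It is *ascending* if this holds with $\varepsilon=0$. It is *separable* if the prices posted to each bidder depend only on her own earlier reports. The decision to stop may depend on all reports.

Only bundle prices must ascend, and the coefficients $p_A$ may move either way. The descending auction of Candogan et al. (2014) is separable, apart from a reset step that truthful bidding never triggers.

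Our lower bounds allow the auctioneer to see entire demand sets and to use unlimited computation. Our auctions ask each bidder for only one bundle per round. We say that truthful bidding is an *ex-post equilibrium* if, for every profile, no bidder can raise her value minus payment by deviating while the others bid truthfully.

**Definition 2.3 (Degeneracy; Lick and White, 1970).** The degeneracy $k$ of $G$ is the largest integer for which there is a nonempty $T\subseteq\mathcal N$ such that every item of $T$ has at least $k$ neighbors in $T$.

Forests are the graphs with $k\le1$, planar graphs have $k\le5$, and the complete graph has $k=N-1$. By repeatedly deleting an item with at most $k$ remaining neighbors, we can number the items so that each set
$$L_i=\{j>i: ij\in E\}$$
has at most $k$ elements. In particular, $|E|\le kN$.

## 3 Ascending Auctions for General Graphical Valuations

In this section we first describe an ascending auction of degree at most $k+1$. We then show that little or nothing can be saved, and identify the graphs on which graphical prices suffice.

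### 3.1 An Ascending Auction Format

Our auction charges for each item an amount that depends on which of its later neighbors are bought with it:
$$p^m(S)=\sum_{i\in S}q^m_i(S\cap L_i).\tag{1}$$
There is one parameter $q_i^m(A)$ for each item $i$ and each $A\subseteq L_i$. The term for item $i$ depends on at most $k+1$ items.

**Table 1: An ascending auction for graphical valuations.**

> **S1 (Initialize):** Set all $q^m_i(A)=0$.
>
> **S2 (Collect bids):** Each bidder $m$ reports an inclusion-minimal demanded bundle $S^m$. If all reports are empty, or Step S3 has been executed $2^kNV$ times, go to Step S4.
>
> **S3 (Raise prices):** For each $m$ with $S^m\ne\emptyset$, let $i=\min S^m$ and increase $q^m_i(S^m\cap L_i)$ by one. Return to Step S2.
>
> **S4 (Terminate):** Choose a revenue-maximizing allocation $\{Z^m\}$. Charge bidder $m$ the amount
> $$\max_{\{R^l\}}\sum_{l\ne m}p^l(R^l)-\sum_{l\ne m}p^l(Z^l),$$
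> where the maximum is over allocations.

The choice of the first item in Step S3 is what prevents overshooting. The bidder's surplus has an expansion of the form (1), and dropping the first item of a bundle changes exactly one term of it. If the bundle is a minimal demanded bundle, that term is positive, so the corresponding parameter can safely be raised.

**Theorem 3.1.** *The auction in Table 1 is ascending and separable, and has degree at most $k+1$. Under truthful bidding it stops with $p^m=v^m$ for all $m$, at a pricing equilibrium, with an efficient allocation and VCG payments. Truthful bidding is an ex-post equilibrium.*

The final prices clear every submarket, like those in Lemma 3.1 of Candogan et al. (2014). We do not claim their stronger ex-post *perfect* equilibrium, which they obtain with the help of a price reset.

### 3.2 Necessity of High-Degree Prices

Pricing a bundle above its value is not always an error, because the bidder need not win that bundle. To prove a lower bound, we must find rivals who make it an error and whose earlier reports give no warning. The following notions describe when such rivals exist.

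Fix a set $T$ of items, and let $S$ be a bundle with $Y=T\setminus S\neq\emptyset$. We call $S$ *covered in $T$* if every item of $S\cap T$ has a neighbor in $Y$. We call it *doubly covered in $T$* if $Y$ can be split into $M-1$ possibly empty parts so that every item of $S\cap T$ has neighbors in two different parts.

**Lemma 3.1.** *Let $T\ne\emptyset$, and let $K$ be an integer with $0\le\varepsilon<K\le V/(N^2+N)$. Every $\varepsilon$-ascending auction posts, on some truthful run, a price function $p$ such that:*

1. *$p(T)\ge K-\varepsilon$;*
2. *$-\varepsilon\le p(S)\le KN+\varepsilon$ for every $S$;*
3. *$|p(S)|\le\varepsilon$ for every $S$ that is doubly covered in $T$.*

*If the auction is separable, the last property holds for every $S$ that is covered in $T$.*

If every item of $T$ has many neighbors in $T$, then all small subsets of $T$ are covered. A price function that vanishes on them but not on $T$ must have high degree.

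**Theorem 3.2.** *Let $V\ge N^2+N$.*

*(i) Every separable ascending auction has degree at least $k+1$.*

*(ii) If $M\ge3$ and $k\ge2$, every ascending auction has degree at least $k+1-\lceil\log_{M-1}k\rceil$. This bound equals $k$ when $M>k$.*

*(iii) If $M\ge3$ and $G$ is complete, every linear space containing all the price functions that an ascending auction can post has dimension at least $(2^N-1)/(N+1)$.*

Part (iii) applies to any list of bundle features that is fixed in advance and priced linearly. It does not say that each individual price function has a long description. The proof of Theorem 3.2 uses only nonnegative weights, so the obstruction is caused by complementarity alone.

### 3.3 When Graphical Prices Suffice

On a forest, the prices (1) are graphical. Conversely, a cycle allows the rivals to force one bidder's degree-two equilibrium prices on the cycle to equal her values. She can then conceal which edges of the cycle are worthless to her.

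**Theorem 3.3.** *Let $M\ge4$ and $V\ge N$. The following are equivalent:*

1. *there is an ascending auction with bidder-specific graphical prices;*
2. *there is an ascending auction of degree at most two;*
3. *$G$ is a forest.*

This theorem assumes neither separability nor sign-consistency.

## 4 Nearly Ascending Auctions and Generalizations

We now relax the model in two ways: first by allowing small price decreases, and then by allowing interactions among more than two items.

### 4.1 Small Price Decreases

An $\varepsilon$-ascending auction must still end at an exact equilibrium. The next theorem shows that the tolerance can nevertheless lower the degree substantially, and bounds the possible saving.

**Theorem 4.1.**

*(i) Let $M\ge3$, $V\ge N^2+N$ and $\varepsilon>0$. Suppose that $\lambda=\min\{k/4,\ln(V/\varepsilon)\}$ is at least $4\ln N$. Then every $\varepsilon$-ascending auction has degree at least $\sqrt{k\lambda}/16$.*

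*(ii) For every $G$, $M$, $V$ and $0<\varepsilon\le1$, there is a separable $\varepsilon$-ascending auction of degree $O(\sqrt{N\ln(NV/\varepsilon)})$. It takes $O(N^2V)$ rounds, and implements an efficient allocation with VCG payments at an ex-post equilibrium.*

For part (ii), approximating the prices of Table 1 term by term does not suffice, since they can have exponentially many terms. We instead follow an ascending path that learns the complementarities first and the substitutabilities second. While complementarities are being learned, a bundle that omits four items of large marginal value can be left at price zero. This limits the number of terms that must be approximated.

**Corollary 4.1.** *Fix $\alpha>0$. Let $|E|\ge\alpha N^2$, $M\ge3$, $V\ge N^2+N$ and $0<\varepsilon\le\min\{1,V/N^4\}$. The least degree of an $\varepsilon$-ascending auction is*
$$\Theta\Big(\min\big\{N,\sqrt{N\ln(V/\varepsilon)}\big\}\Big),$$
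*with constants depending only on $\alpha$.*

### 4.2 Additively Decomposable Valuations

Let $\mathcal B$ be a collection of sets covering $\mathcal N$. Following Candogan et al. (2014), a function *decomposes over* $\mathcal B$ if it has the form $\sum_{B\in\mathcal B}w_B(S\cap B)$. Let $G_{\mathcal B}$ be the graph that joins two items when they lie in a common member of $\mathcal B$.

**Corollary 4.2.** *Theorems 3.1 and 3.2 hold, with $G=G_{\mathcal B}$, for the class of monotone integer-valued valuations that decompose over $\mathcal B$ and satisfy $v(\emptyset)=0$ and $v(\mathcal N)\le V$. If $G_{\mathcal B}$ is chordal and each of its cliques lies in a member of $\mathcal B$, the ascending prices can be chosen to decompose over $\mathcal B$.*

## 5 Conclusions

For graphical valuations, the direction of an auction affects the complexity of its prices. Descending auctions need only the nodes and edges of the value graph. Under the conditions of Theorem 3.2, ascending auctions need price terms whose size grows with its degeneracy. Three questions remain open.

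**The last unit of degree:** For non-separable auctions with $M>k\ge3$ and $V\ge N^2+N$, the optimal degree is $k$ or $k+1$. We have not determined which. For $k=2$ and $M\ge4$, Theorem 3.3 shows that it is $k+1$.

**Two bidders:** Our bounds for non-separable auctions use at least two rivals. Do graphical prices support an ascending auction on every graph when $M=2$?

**Sparse graphs:** Theorem 4.1 is tight on dense graphs. Can the leading factor $\sqrt N$ in its upper bound be replaced by $\sqrt k$?

## A Proofs

We write $x_i$ for the indicator that a bundle contains item $i$. We will use two elementary facts. The first follows from Möbius inversion:

**(F)** A price function of degree at most $s$ that vanishes on all subsets of $T$ of size at most $s$ vanishes on all subsets of $T$.

The second is standard; see Bikhchandani and Ostroy (2002).

**Lemma A.1.** *The allocation in a pricing equilibrium is efficient. At the equilibrium prices, every bidder demands her bundle in every efficient allocation, and no bundle price exceeds the maximum total value.*

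*Proof.* The total value of an allocation is its revenue plus the bidders' surpluses. The equilibrium allocation maximizes each of these terms. It is therefore efficient, and every other efficient allocation must also maximize each term. Maximum surpluses are nonnegative, so the maximum revenue is at most the maximum total value. Each $p^m(S)$ is the revenue of the allocation that gives $S$ to $m$ and nothing to anyone else. ∎

**Proof of Theorem 3.1.** The auction is ascending, separable and of degree at most $k+1$ by construction.

Fix a truthful bidder and omit her index. For $A\subseteq L_i$, let $\ell_i(A)=v(A\cup\{i\})-v(A)$, an integer in $[0,V]$. The marginal value of an item depends only on which of its neighbors are held. Adding the items of $S$ from last to first thus gives $v(S)=\sum_{i\in S}\ell_i(S\cap L_i)$. With $r_i=\ell_i-q_i$, we obtain
$$v(S)-p(S)=\sum_{i\in S}r_i(S\cap L_i).\tag{2}$$

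We claim that the integers $r_i(A)$ stay nonnegative. Suppose the bidder reports $S\ne\emptyset$, and let $i=\min S$. No $L_j$ with $j\in S$ contains $i$. Removing $i$ therefore deletes the term $r_i(S\cap L_i)$ from (2) and changes no other term. Since $S\setminus\{i\}$ is not demanded, this term is at least one. Step S3 lowers it by one, which proves the claim.

Hence $p\le v$ throughout, and the bidder reports $\emptyset$ exactly when $p=v$. Each nonempty report lowers $\sum_{i,A}r_i(A)$ by one, and this sum starts at no more than $2^kNV$. Thus every truthful bidder has $p=v$ at termination, whatever the others do.

If all bidders are truthful, every bundle is demanded at the end and revenue equals total value. Step S4 then gives a pricing equilibrium, an efficient allocation and VCG payments.

Now suppose that all bidders other than $m$ are truthful, and let $W_{-m}$ be their maximum total value without her. Under any strategy of $m$ the auction stops, and her payoff is $\sum_l v^l(Z^l)-W_{-m}$. Truthful bidding makes $\{Z^l\}$ efficient, and so maximizes this payoff. ∎

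**Proof of Lemma 3.1.** Let $\mathcal V$ consist of the valuations allowed by Assumption 2.1 that depend only on the items in $T$ and satisfy $v(T)-v(T\setminus\{i\})\ge K$ for every $i\in T$.

*A common run.* All posted prices are at least $-\varepsilon$. Suppose a bidder with $v\in\mathcal V$ faces prices with $p(T)<K-\varepsilon$. Every bundle that does not contain $T$ has surplus at most
$$v(T)-K+\varepsilon<v(T)-p(T).$$
She therefore demands exactly the cheapest supersets of $T$, regardless of $v$.

While this holds for all bidders, the auction behaves identically on all profiles in $\mathcal V^M$. It cannot stop during this time, since no two demanded bundles are disjoint. So there is a first round $\tau$ in which some bidder $m$ has $p^m_\tau(T)\ge K-\varepsilon$, and the prices up to and including that round are common to all these profiles. Set $p=p^m_\tau$. Property 1 holds.

*Property 2.* Consider the profile in which every bidder values $R$ at $K|R\cap T|$. By Lemma A.1, its final prices are at most $KN$. Hence $p\le KN+\varepsilon$.

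*Property 3.* Let $S$ be doubly covered, with $Y=T\setminus S$. Index the parts of $Y$ as $Y^l$ for $l\ne m$, and put $Y^m=\emptyset$. For each bidder $l$ and each $j\in S\cap T$, choose a neighbor $y^l(j)\in Y\setminus Y^l$ of $j$. Define
$$v^l=K\Big(\sum_{y\in Y}x_y+N\sum_{y\in Y^l}x_y+\sum_{j\in S\cap T}x_jx_{y^l(j)}\Big).\tag{3}$$
These valuations are bounded by $K(N^2+N)$ and belong to $\mathcal V$.

An allocation that gives each $Y^l$ to bidder $l$ realizes no edge weight, and has total value $K(N+1)|Y|$. Any other allocation loses at least $KN$ in node weights and gains at most $K|S\cap T|<KN$ in edge weights. It is therefore efficient to give $Y^l$ to each $l\neq m$ and $S$ to $m$.

By Lemma A.1, bidder $m$ demands $S$ at the final prices, so its final price is at most $v^m(S)=0$. Hence $p(S)\le\varepsilon$.

*Separable auctions.* Let $S$ be covered. Define $v^m\in\mathcal V$ by (3) with $Y^m=\emptyset$. Give one rival the valuation $K(N+1)\sum_{y\in Y}x_y$, and give the other rivals the zero valuation. Since $v^m\le KN$, the efficient allocations are exactly those that give $Y$ to that rival.

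By separability, bidder $m$ sees the prices of the common run up to round $\tau$, unless the auction stops earlier. It cannot stop earlier, because until then she demands only bundles containing $Y$. Some efficient allocation gives her $S$, so again $p(S)\le\varepsilon$. ∎

**Proof of Theorem 3.2.** We apply Lemma 3.1 with $\varepsilon=0$ and $K=1$. For (i) and (ii), take $T$ as in Definition 2.3, and note that $|T|\ge k+1$.

(i) If $S\subseteq T$ and $|S|\le k$, every item of $S$ has a neighbor in $T\setminus S$. Thus $p(S)=0$ for all such $S$, whereas $p(T)\ge1$. By (F), the degree of $p$ exceeds $k$.

(ii) Let $s=k-\lceil\log_{M-1}k\rceil$, so that $0\le s<k$. Let $S\subseteq T$ with $|S|\le s$. Assign the items of $T\setminus S$ independently and uniformly to $M-1$ parts.

An item of $S$ has at least $k-s+1$ neighbors in $T\setminus S$. They all fall in one part with probability at most $(M-1)^{-(k-s)}\le1/k$. Since $|S|<k$, some assignment avoids this event for every item of $S$. So $S$ is doubly covered and $p(S)=0$. By (F), the degree of $p$ exceeds $s$.

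(iii) In the complete graph, $S$ is doubly covered in $T$ whenever $|T\setminus S|\ge2$. For every nonempty $T$, the space therefore contains a function $p^T$ with $p^T(T)>0$ that vanishes on all such $S$.

As in the code of Varshamov and Tenengolts (1965), classify the nonempty sets $T\subseteq\{1,\dots,N\}$ by $\sum_{i\in T}i$ modulo $N+1$. Some class has at least $(2^N-1)/(N+1)$ members.

Let $S\ne T$ be members of this class with $|S|\le|T|$. Then $|T\setminus S|\ge2$. Otherwise $S$ would arise from $T$ by deleting or exchanging one item, and either operation changes the residue. With the class ordered by size, the matrix $(p^T(S))$ is thus triangular with positive diagonal. Its rows are linearly independent. ∎

**Proof of Theorem 3.3.** If $G$ is a forest, each term of (1) depends on one item or on the two ends of an edge. So statement 3 implies statement 1, by Theorem 3.1. Statement 1 clearly implies statement 2.

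Suppose now that $G$ contains a cycle on $C=\{1,\dots,n\}$, numbered in cyclic order, and that an ascending auction of degree at most two exists. Fix the rivals
$$v^2=2\sum_{i<n,\ i\text{ odd}}x_ix_{i+1},\qquad v^3=2\sum_{i<n,\ i\text{ even}}x_ix_{i+1},$$
$$v^4=\begin{cases}2x_1x_n,&n\text{ odd},\\ 2(x_1+x_n-x_1x_n),&n\text{ even}.\end{cases}$$
Any further bidders have value zero. For $n=3$, these rivals form the familiar market without a Walrasian equilibrium (see Candogan et al., 2015).

Bidder 1 has one of the following *candidate* valuations, with all unmentioned weights zero.

- If $n$ is odd, she has weight 1 on every edge of the cycle except one.
- If $n$ is even, she has weight 2 on the edges of one of the two perfect matchings of the cycle.

For every candidate, $v^1(C)=W:=2\lfloor n/2\rfloor$, and every proper subset of $C$ is worth less.

*The maximum total value is $W$.* Let $n$ be odd. Each bidder's value is at most the number of cycle items she receives. If bidder 1 receives any, her value is at least one less than that number. If she receives none, the total is even. In both cases the total is at most $n-1$. If $n$ is even, the total is even and at most $n+1$, hence at most $n$.

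*The rivals can attain $W$ without any given item $i\in C$.* For odd $n$, use the perfect matching of the path $C\setminus\{i\}$. For even $n$, give bidder 4 item $n$ if $i$ is odd, and item 1 if $i$ is even. The remaining items split into pairs $\{j,j+1\}$, each worth 2 to bidder 2 or bidder 3.

*The final prices are forced.* By Lemma A.1, bidder 1 finally demands $\emptyset$, $C$ and each singleton in $C$. Her final price function $\bar p$ thus satisfies $\bar p\ge v^1$, $\bar p(C)=v^1(C)$, and $\bar p(\{i\})=0$ for $i\in C$. Both $\bar p$ and $v^1$ have degree at most two and vanish on these singletons. For each of them, the value at $C$ is therefore the sum of the values at the pairs in $C$. It follows that $\bar p=v^1$ on all these pairs.

*The auction cannot reach them.* While $p^1$ vanishes on all subsets of $C$, bidder 1 demands exactly the supersets of $C$ with price zero. During this time the run is the same for all candidates, and it cannot stop because $\bar p(C)=W>0$.

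Let $p$ be her first price function that is nonzero on some subset of $C$. It is common to all candidates. For $A\subseteq C$ with $|A|\le2$, we have $0\le p(A)\le v^1(A)$ for every candidate. Some candidate has $v^1(A)=0$, so $p(A)=0$. By (F), $p$ vanishes on all subsets of $C$, a contradiction. ∎

**Proof of Theorem 4.1(i).** Since $N>k\ge16\ln N$, we have $N\ge12$, and so $12N^2\le N^3\le e^{3\lambda/4}$. Put $K=\lfloor V/(N^2+N)\rfloor\ge V/(3N^2)$. Then
$$\varepsilon/K\le3N^2e^{-\lambda}\le1/4.$$
Take $T$ from Definition 2.3 and $p$ from Lemma 3.1, and let $d$ be the degree of $p$.

Form $S\subseteq T$ by including each item independently with probability $\rho$. Then $\phi(\rho)=\mathbb E[p(S)]/K$ is a polynomial of degree at most $d$, and $\phi(1)\ge1/2$.

Assign each item of $T\setminus S$ independently and uniformly to one of two parts. A given item of $T$ has no neighbor in a given part with probability at most $e^{-(1-\rho)k/2}$. Let $\gamma=2\lambda/k\le1/2$. For $0\le\rho\le1-\gamma$, the set $S$ thus fails to be doubly covered with probability at most $2Ne^{-\lambda}$. Lemma 3.1 gives
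$$|\phi(\rho)|\le\varepsilon/K+2N(N+1)e^{-\lambda}\le6N^2e^{-\lambda}\le\tfrac12e^{-\lambda/4}.$$

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $d$ that is bounded in absolute value by 1 on $[-1,1]$ is at most $\cosh(d\operatorname{arccosh}(1+y))\le e^{d\sqrt{2y}}$ at $1+y$, for $y\ge0$. The increasing affine map from $[0,1-\gamma]$ onto $[-1,1]$ sends 1 to $1+2\gamma/(1-\gamma)\le1+4\gamma$. Hence
$$\lambda/4\le d\sqrt{8\gamma}=4d\sqrt{\lambda/k},$$
which gives $d\ge\sqrt{k\lambda}/16$. ∎

**Proof of Theorem 4.1(ii).** We use the following theorem of Buhrman et al. (1999); see also de Wolf (2008). For $0<\delta\le1/3$, every conjunction of literals in $N$ Boolean variables is within $\delta$, everywhere on $\{0,1\}^N$, of a polynomial of degree $O(\sqrt{N\ln(1/\delta)})$.

We treat each bidder separately and omit her index. We first construct an ideal ascending path along which her valuation can be learned, and then approximate that path.

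*Step 1: Separating complements from substitutes.* Set $w_{ij}=0$ for non-edges, and define
$$b_{ij}=\max\{w_{ij},0\},\qquad c_{ij}=\max\{-w_{ij},0\},\qquad a_i=w_i-\sum_jc_{ij}.$$
The number $a_i$ is the marginal value of adding $i$ to $\{j:w_{ij}<0\}$, so $a_i\ge0$. We have
$$v=u+\sum_{i<j}c_{ij}(x_i+x_j-x_ix_j),\qquad u=\sum_ia_ix_i+\sum_{i<j}b_{ij}x_ix_j .$$

Define the losses $f(Y)=v(\mathcal N)-v(\mathcal N\setminus Y)$ and $g(Y)=u(\mathcal N)-u(\mathcal N\setminus Y)$. Write $g_i=g(\{i\})=a_i+\sum_jb_{ij}$. The function $g$ is monotone, and
$$g(Y)=\sum_{i\in Y}g_i-\sum_{\{i,j\}\subseteq Y}b_{ij}\ \ge\ \frac12\sum_{i\in Y}g_i,\qquad f(Y)=g(Y)+\sum_{\{i,j\}\subseteq Y}c_{ij}.\tag{4}$$
Since $b_{ij}c_{ij}=0$, it follows that
$$g_i=f(\{i\}),\qquad g(\{i,j\})=\min\{f(\{i,j\}),\,g_i+g_j\}.\tag{5}$$

*Step 2: The ideal path.* Call a set *small* if it has one or two items. Let $t^*\le u(\mathcal N)$ be the largest value of $g$ on a small set. For an integer $1\le t\le t^*$, call item $i$ *heavy* if $g_i\ge t/2$. Let $\mathcal F_t$ be the family of sets $Y$ that contain at most three heavy items and satisfy $g(Z)<t$ for every small $Z\subseteq Y$.

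These families contain $\emptyset$ and grow with $t$. By monotonicity and (4), every $Y\notin\mathcal F_t$ has $g(Y)\ge t$.

Put $H_t=\max\{t,\max_{Y\in\mathcal F_t}g(Y)\}\le u(\mathcal N)$. Define $P_0=0$ and
$$P_t(\mathcal N\setminus Y)=\begin{cases}t\,\big(1-g(Y)/H_t\big),&Y\in\mathcal F_t,\\ 0,&\text{otherwise.}\end{cases}$$
These functions are nonnegative. They are nondecreasing in $t$, because $H_t$ and $\mathcal F_t$ are. For $Y\in\mathcal F_t$,
$$t-g(Y)\le P_t(\mathcal N\setminus Y)\le H_t-g(Y)\le u(\mathcal N\setminus Y).$$
Thus $P_t\le u$, and in particular $P_t(\emptyset)=0$. Moreover, $P_t(\mathcal N\setminus Y)\ge t-f(Y)$ for all $Y$, with equality at $Y=\emptyset$. So $\mathcal N$ is demanded at $P_t$, with surplus $v(\mathcal N)-t$.

After $P_{t^*}$, the path continues with
$$Q_s=u+\sum_{i<j}\min\{c_{ij},s\}(x_i+x_j-x_ix_j),\qquad s=0,1,\dots,s^*,$$
where $s^*=\max c_{ij}\le V$. These functions ascend from $u$ to $v$, and $\mathcal N$ is demanded at each of them.

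*Step 3: Following the path.* A *test* asks whether a specified bundle is demanded at the current ideal price.

The numbers $\min\{g(Z),t\}$, for small $Z$, determine $\mathcal F_t$. By (4) they also determine $g$ on $\mathcal F_t$, and hence $P_t$. Suppose the auctioneer knows these numbers, as she trivially does for $t=0$.

For each small $Z$ with $g(Z)\ge t$, she tests $\mathcal N\setminus Z$. This bundle has price zero, so its surplus falls short of the maximum by the integer $f(Z)-t$. She therefore learns whether $f(Z)=t$. By (5), the answers determine $\min\{g(Z),t+1\}$, first for singletons and then for pairs. If some $g(Z)$ exceeds $t$, she moves to $P_{t+1}$. Otherwise $t=t^*$, and she knows $u=Q_0$.

At $Q_s$ she tests each $\mathcal N\setminus\{i,j\}$, whose surplus falls short by the integer $\max\{c_{ij}-s,0\}$. The answers determine $Q_{s+1}$ or show that $s=s^*$.

There are $O(N^2V)$ tests in total. Each tested bundle omits at most two items, and is either demanded or worse than $\mathcal N$ by at least one.

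*Step 4: Approximating the path.* Let $\eta=\varepsilon/(4N)$. We show that each ideal price is within $\eta/3$ of a price function of the claimed degree. This is immediate for $P_0$ and the $Q_s$, which have degree at most two.

Fix $t\ge1$. Every small set of non-heavy items has $g<t$. Let $Z\in\mathcal F_t$ consist only of heavy items; there are at most $(N+1)^3$ such sets. A set $Y$ belongs to $\mathcal F_t$ and has heavy part $Z$ exactly when:

- $Y$ contains $Z$ and no other heavy item; and
- $Y$ contains no non-heavy item $j$ with $g(\{j,z\})\ge t$ for some $z\in Z$.

This is a conjunction of literals. So the indicator of $\mathcal F_t$ is a sum of at most $(N+1)^3$ conjunctions.

Obtain $\hat g$ from the expansion of $g$ in (4) by keeping only the terms indexed by small sets on which $g<t$. Then $\hat g$ is known, agrees with $g$ on $\mathcal F_t$, and has at most $N^2$ coefficients, each of absolute value below $t$. Hence $P_t$ is the indicator of $\mathcal F_t$ times the quadratic $t(1-\hat g/H_t)$, whose absolute value is at most $2N^2V$.

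Approximate each conjunction within $\delta=\eta/(12N^2V(N+1)^3)$. The resulting polynomial is within $\eta/6$ of $P_t$. Subtracting its value at the empty bundle gives a price function within $\eta/3$ of $P_t$, of degree $O(\sqrt{N\ln(NV/\varepsilon)})$.

*Step 5: Running the tests.* To test $S$ at an ideal price $P$ with approximation $\tilde P$, post the price function
$$R\mapsto\tilde P(R)+\eta\,(|R\triangle S|-|S|),$$
and ask for one demanded bundle. The added term has degree one and vanishes at $\emptyset$.

If $S$ is demanded at $P$, it now beats every other bundle by at least $\eta-2\eta/3>0$. If it is not, then $\mathcal N$ beats it by at least $1-2\eta-2\eta/3>0$. The report therefore answers the test.

The auction posts zero, then these test prices, and finally $v$, which it holds until all bidders have finished. Every posted price is within $\eta N+\eta/3\le\varepsilon/3$ of the current point on an ascending path. Hence the auction is $\varepsilon$-ascending.

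If a bidder's answers fit no admissible valuation, freeze her prices and treat her as finished. Conclude with Step S4 of Table 1. The auction then always stops, and each truthful bidder ends at her own valuation. The last two paragraphs of the proof of Theorem 3.1 give the remaining claims. ∎

**Proof of Corollary 4.1.** We have $k\ge|E|/N\ge\alpha N$ and $\ln(V/\varepsilon)\ge4\ln N$. Theorem 4.1(i) thus gives the lower bound once $\alpha N\ge16\ln N$. The finitely many smaller values of $N$ are absorbed in the constant, since the degree is at least one by Lemma 3.1. The upper bound follows from Theorem 4.1(ii), the inequality $\ln(NV/\varepsilon)\le\frac54\ln(V/\varepsilon)$, and the fact that no price function has degree above $N$. ∎

**Proof of Corollary 4.2.** The class contains all valuations allowed by Assumption 2.1 on $G_{\mathcal B}$, so the lower bounds apply. The proof of Theorem 3.1 uses only that $v(\emptyset)=0$ and that each marginal value is an integer in $[0,V]$ determined by the neighbors held. Both properties hold for this class.

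A chordal graph has an ordering in which every $\{i\}\cup L_i$ is a clique, and a clique has at most $k+1$ items. Use this ordering in Table 1. If every clique lies in a member of $\mathcal B$, each term of (1) depends only on the items of one such member. ∎
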